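# Random Restarts Fail for Overlapping Convolution: Trapping Region and Convergence Analysis of a ReLU Filter with Gaussian Input

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent on the population $l_2$ loss of a convolutional ReLU network with one filter of size $m$, stride $s$, average pooling and Gaussian input. Labels come from a teacher of the same form. Brutzkus and Globerson (2017) proved global convergence when patches do not overlap. With overlap, a random start reached the teacher with probability at least $1/17$ in all their experiments, and they left the general case open. We show that no constant, and no inverse polynomial in $m$, can replace $1/17$. For $1<m/s<3$ and enough patches, gradient descent on a two-tap teacher such as $(2,-1)$ stays at least $45^\circ$ from the teacher forever, with probability $1-4e^{-cm}$. Its loss remains a constant fraction of the label variance. We also prove exponentially small success probability for stride one. Both results hold for all initialization scales up to any given bound. For small initialization and step size, the exponential bound holds for every pair $m>s$.

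## 1. Introduction

Convolutional networks are trained by gradient descent from random weights, and it is not known in general when this works, even for a single filter. We consider the network

$$g(\mathbf x;\mathbf w)=\frac1K\sum_{j=1}^K\sigma\big((P_j\mathbf w)^\top\mathbf x\big).\tag{1}$$

Here $\sigma$ is the ReLU, $\mathbf w\in\mathbb R^m$ is the filter, and $P_j$ places it on the $j$-th patch of a Gaussian input. Consecutive patches are $s$ coordinates apart, so they overlap when $m>s$.

Overlap is known to create regions from which gradient descent cannot reach the teacher. The experiments of Brutzkus & Globerson (2017, Sec. 7.2) suggest that this is harmless, because a few dozen restarts always sufficed. We show that the number of restarts needed can be exponential in $m$.

Our starting point is the analysis of Tian (2017). He computed the population gradient of a ReLU network in closed form. For weights that are symmetric copies of one vector, he reduced the dynamics to two variables and showed that an arbitrarily small asymmetry decides the limit. In his setting the competing limits are all optimal. A convolutional filter has two ends, so its competing outcomes differ in loss. We show that the ends can also supply an asymmetry that *points the wrong way*. This bias is independent of $m$, whereas a random start contributes fluctuations of order $m^{-1/2}$.

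We first identify the wrong-way force in two families of teachers. We then prove exponentially small success probability in three cases:

1. Small overlap, $1<m/s<3$. One shared coordinate is enough.
2. Large overlap, including stride one.
3. Any fixed ratio $m/s\ge3$, for small initialization and step size.

Together these cover every $m>s$.

## 2. Related Works

Without overlap, Brutzkus & Globerson (2017) prove that randomly initialized gradient descent learns Eqn. 1 in polynomial time. Du et al. (2018b) also train the pooling weights. Spurious minima then appear, but restarts still succeed.

With overlap, the closest result is again in Brutzkus & Globerson (2017, Sec. 7.1). For $m=2$, $s=1$ and a teacher proportional to $(-1,1)$, they find an invariant quadrant that traps a random start with probability $1/4$. Our region $\Omega$ below descends from that quadrant. The new point is that almost all starts are driven into it. To our knowledge, no earlier result shows a success probability tending to zero for this model.

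The known positive results for overlap change the data or the algorithm. Du et al. (2018a) analyze gradient descent when the patches of an input are close to one another, which is not the case for spherical Gaussians. Goel et al. (2018) learn overlapping filters in polynomial time with an update that is not the gradient of the loss. Our lower bound concerns gradient descent, and is not a hardness result for the learning problem.

Two classical facts inform the constructions. A signal and its reversal have the same autocorrelation, which is a standard ambiguity of phase retrieval (Beinert & Plonka, 2015). A polynomial with all its zeros on the unit circle has approximate polynomial inverses in $l_2$ (Beurling, 1949). We use only explicit instances of these facts.

## 3. Problem Definition

Let $\mathbf x\sim\mathcal N(0,I_d)$ with $d=(K-1)s+m$. The map $P_j$ embeds $\mathbb R^m$ in $\mathbb R^d$ at offset $(j-1)s$. The population loss is

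$$J(\mathbf w)=\tfrac12\,\mathbb E\big[(g(\mathbf x;\mathbf w)-g(\mathbf x;\mathbf w^*))^2\big].$$

By homogeneity we take $\|\mathbf w^*\|=1$. We write $\mathbf w=\rho\mathbf u$ with $\|\mathbf u\|=1$.

A *run* is a sequence

$$\mathbf w^0=\rho_0\mathbf u^0,\qquad \mathbf w^{n+1}=\mathbf w^n-\eta_n\nabla J(\mathbf w^n),\qquad \rho_0>0,\quad 0<\eta_n\le 1/50 .$$

The direction $\mathbf u^0$ is uniform on the unit sphere. All our events depend on $\mathbf u^0$ alone, so the scale and the step sizes may be chosen adaptively.

**Channels and taps.** Let $S_t$ be the truncated shift $(S_t\mathbf w)_i=w_{i-ts}$, where entries out of range are zero. Then $P_i^\top P_j=S_{j-i}$, and $S_t=0$ for $|t|\ge q:=\lceil m/s\rceil$.

A *channel* is a residue class of coordinates modulo $s$. Its standard basis vectors $\mathbf e_1,\dots,\mathbf e_l$, in order, are its *taps*. Here $l$ is $q$ or $\lfloor m/s\rfloor$. We have $S_t\mathbf e_i=\mathbf e_{i+t}$, or zero if that tap does not exist.

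Disjoint patches are independent, so $\operatorname{Var}g(\mathbf x;\mathbf w^*)\le q/K$. For fixed $q$, a loss of order $1/K$ is therefore a constant fraction of the label variance.

## 4. The Analytical Formula

Tian (2017, Thm. 1) shows that for a unit vector $\mathbf e$ and a vector $\mathbf v$ at angle $\theta$,

$$\mathbb E\big[\mathbb 1(\mathbf e^\top\mathbf x>0)\,\sigma(\mathbf v^\top\mathbf x)\,\mathbf x\big]=\frac1{2\pi}\big[(\pi-\theta)\mathbf v+\|\mathbf v\|\sin\theta\,\mathbf e\big].\tag{2}$$

**The convolutional gradient.** For $|t|<K$ put

$$p_t=\frac{K-|t|}{K^2},\qquad a_t=\mathbf u^\top S_t\mathbf u,\qquad b_t=\mathbf u^\top S_t\mathbf w^* .$$

The $p_t$ sum to one. With $\phi(c)=\pi/2+\arcsin c$, define

$$A=\sum_tp_t\phi(a_t)S_t,\qquad \mathbf f=\sum_tp_t\phi(b_t)S_t\mathbf w^*,$$

$$\bar a=\sum_tp_t\sqrt{1-a_t^2},\qquad \bar b=\sum_tp_t\sqrt{1-b_t^2}.$$

Applying Eqn. 2 to each pair of patches gives

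$$2\pi\nabla J(\mathbf w)=(A+\bar aI)\mathbf w-\mathbf f-\bar b\,\mathbf u.\tag{3}$$

Write $\bar\eta=\eta/2\pi$. One step of a run is then

$$\mathbf w^+=\Gamma\big[\mathbf u+\Delta(\mathbf f-\rho A\mathbf u)\big],\qquad \Gamma=\rho(1-\bar\eta\bar a)+\bar\eta\bar b,\qquad \Delta=\bar\eta/\Gamma.\tag{4}$$

Note that $\Delta\le1/\bar b$ and $\rho\Delta\le\bar\eta/(1-\bar\eta)$, however small $\rho$ is. This allows us to treat all scales at once.

**Proposition 1.** *The matrix $A$ is symmetric and $0\preceq A\preceq\pi I$. For every $\mathbf v$,*

$$\|A\mathbf v\|^2\le\pi^2\sum_tp_t|\mathbf v^\top S_t\mathbf v|.\tag{5}$$

*Each step satisfies*

$$\rho^+\le(1-0.99\bar\eta)\rho+\bar\eta\|\mathbf f+\bar b\mathbf u\|.\tag{6}$$

*In particular $\rho_n\le\max(\rho_0,5)$.*

**The loss.** Let $M=\sum_tp_tS_t$. The next bounds turn a wrong direction into a positive loss.

**Proposition 2.** *There are absolute constants $\kappa_r>0$, for even $r\ge2$, such that*

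$$4\pi J\ge(\rho-1)^2+\frac\pi2(\mathbf w-\mathbf w^*)^\top M(\mathbf w-\mathbf w^*),\qquad 4\pi KJ\ge\kappa_r\Big(1-\Big(\sum_tb_t^r\Big)^2\Big).$$

All proofs are in the Supplementary Materials.

## 5. Trapping Region Analysis

### 5.1. Two-tap teachers

Fix a channel with $l\ge2$ taps, and let

$$\mathbf w^*=\alpha\mathbf e_1-\beta\mathbf e_l,\qquad \alpha>\beta>0,\quad\alpha^2+\beta^2=1.\tag{7}$$

As $K\to\infty$, the vector $K\mathbf f$ tends to $\mathbf f^\infty=\sum_{|t|<q}\phi(b_t)S_t\mathbf w^*$. Let $x$ and $y$ be the components of $\mathbf u$ along $(\mathbf e_1+\mathbf e_l)/\sqrt2$ and $(\mathbf e_1-\mathbf e_l)/\sqrt2$. Let $f_x$ and $f_y$ be the same components of $\mathbf f^\infty$. The teacher has $x,y>0$, and a random start has $x,y\approx0$.

**Theorem 1.** *The forces $f_x,f_y$ depend only on $(x,y)$. They are continuous on the closed unit disc and smooth near the origin. Moreover:*

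1. $f_x(0,y)\ge\pi(\alpha-\beta)/\sqrt8$ *for* $y\le0$;
2. $f_y(x,0)\le-\frac1{12}\alpha\beta(\alpha^2-\beta^2)\,x^3$ *for* $x\ge0$;
3. $f_y(x,y)\le f_y(x,0)+(1+\alpha\beta)y$ *for* $y\le0$.

The student first acquires $x>0$. The terms of degree at most two in the limiting loss cannot tell the teacher from its reversal, so they do not select a sign of $y$. The higher terms favor the shift with the largest correlation. At $y=0$ that shift places the teacher's large first tap on the student's *last* tap. The student is thus pushed into a region

$$\Omega=\{x\ge x_*,\ y\le0\},\qquad x_*>0,$$

on the side of the reversed filter $-\beta\mathbf e_1+\alpha\mathbf e_l$.

### 5.2. Alternating teachers

Let $K$ be even, and let $\boldsymbol\xi$ be a long alternating unit vector, so that $S_t\boldsymbol\xi\approx(-1)^t\boldsymbol\xi$. The filters $\pm\boldsymbol\xi$ compute nearly the same function. We add a small decoy $\epsilon\mathbf z$ to the teacher in order to decide which one the student approaches.

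By Eqn. 3, the decoy moves $\mathbf u$ along $M\mathbf z$. It then exerts a force of about $\epsilon\,\mathbf u^\top T\mathbf z$ along $\boldsymbol\xi$, where $T=\sum_t(-1)^tp_tS_t$. For untruncated shifts, $M$ and $T$ would be commuting positive semidefinite operators, and $(M\mathbf z)^\top T\mathbf z$ would be nonnegative. Truncation can reverse this sign.

**Theorem 2.** *Let $N=1200^2$, let $K\ge4$ be even, and fix a channel with at least $3NK$ taps. There is a vector $\mathbf z$ on its first $2NK$ taps with $\|\mathbf z\|=O(K^2)$ and*

$$\|M\mathbf z-\mathbf e_1\|\le0.01,\qquad\|T\mathbf z+\mathbf e_1\|\le0.01 .$$

## 6. Convergence Analysis

### 6.1. Small overlap case

If $1<m/s<3$, some channel has exactly two taps.

**Theorem 3.** *Fix $\alpha,\beta$ as in Eqn. 7 and $R>0$. There are $K_0$ and $c>0$, depending only on $\alpha,\beta,R$, with the following property. Let $1<m/s<3$ and $K\ge K_0$. Let $\mathbf w^*$ be any unit vector within distance $c$ of $\alpha\mathbf e_1-\beta\mathbf e_2$, where $\mathbf e_1,\mathbf e_2$ form a two-tap channel. Then with probability at least $1-4e^{-cm}$, every run with $\rho_0\le R$ satisfies*

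$$\angle(\mathbf w^n,\mathbf w^*)\ge\pi/4\quad\text{and}\quad J(\mathbf w^n)\ge c/K\qquad\text{for all }n.$$

On a two-tap channel the $x$ and $y$ axes are eigenvectors of $A$. Hence the other $m-2$ coordinates and the norm $\rho$ only rescale $x$ and $y$. They cannot undo the signs in Theorem 1.

### 6.2. Large overlap case

**Theorem 4.** *For every $R>0$ there is $C$ with the following property. Let $K\ge C$ be even and let $m/s\ge K^C$. Then there is a unit teacher such that, with probability at least $1-4\exp(-m/K^C)$, every run with $\rho_0\le R$ satisfies*

$$\cos\angle(\mathbf w^n,\mathbf w^*)\le1/K\quad\text{and}\quad J(\mathbf w^n)\ge K^{-C}\qquad\text{for all }n.$$

This includes stride one. The decoy gives $\boldsymbol\xi^\top\mathbf u$ a small negative value, which grows exponentially until $\mathbf u$ enters an invariant cone around $-\boldsymbol\xi$. The random part of the filter barely moves during this time.

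### 6.3. Arbitrary overlap

**Theorem 5.** *For every $q\ge3$ there are $\alpha,\beta,K_0$ and $c>0$ with the following property. Let $\lceil m/s\rceil=q$ and $K\ge K_0$, and let $\mathbf w^*$ be given by Eqn. 7 with $l=q$. There is $\rho_*=\rho_*(q,K)>0$ such that, with probability at least $1-4e^{-cm}$, every run with $\rho_0\le\rho_*$ and all $\eta_n\le\rho_*$ satisfies the conclusion of Theorem 3.*

While $\rho$ is small, the term $\rho A\mathbf u$ is negligible and Theorem 1 applies to channels of any length. The direction reaches a stable neighborhood of the reversed filter before the norm grows.

Combining the three cases answers the question for every overlapping geometry.

**Theorem 6.** *There are absolute constants $c>0$ and $K_1$ with the following property. For all integers $m>s\ge1$ there are $K\le K_1$ and a unit teacher such that, with probability at least $1-4e^{-cm}$, every run with $\rho_0\le c$ and all $\eta_n\le c$ has $\inf_nJ(\mathbf w^n)\ge c$.*

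By a union bound, the best iterate among $e^{cm/2}$ such restarts still has loss at least $c$, with probability at least $1-4e^{-cm/2}$.

## 7. Extension to multi-channel filters

When $m=qs$, Eqn. 1 is a convolution with spatial stride one, $q$ taps and $s$ input channels. An orthogonal transformation of the channels commutes with every $S_t$ and preserves the law of $\mathbf u^0$.

So for $q=2$, Theorem 3 holds for every teacher $(\alpha\mathbf v,-\beta\mathbf v)$ with $\mathbf v\in\mathbb R^s$ a unit vector. Reversing the input covers $\alpha<\beta$. The failure therefore occurs, for large $K$ and $s$, for *every* separable two-tap filter whose taps have opposite signs and unequal sizes.

## 8. Conclusion and Future Work

We have shown that once patches overlap, gradient descent can need exponentially many restarts to learn a single ReLU filter, even with Gaussian input and exact gradients. The cause is a deterministic bias from the ends of the filter, which outweighs the randomness of initialization in high dimension.

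The results are asymptotic. Our constants are large, so they do not conflict with experiments on small filters. In Theorem 4 the filter is much longer than the number of patches, and the loss bound is polynomially small in $K$. Theorem 5 needs small initialization. It remains open whether these restrictions can be removed, and what happens for a typical random teacher at stride one.

---

# Supplementary Materials

We use two standard facts about a uniform unit vector $\mathbf u^0\in\mathbb R^m$.

- For a unit vector $\mathbf e$, $\Pr(|\mathbf e^\top\mathbf u^0|>\iota)\le2e^{-m\iota^2/2}$ (Ball, 1997).
- A 2-Lipschitz function of $\mathbf u^0$ deviates from its mean by more than $\iota$ with probability at most $Ce^{-cm\iota^2}$, for absolute $C,c>0$ (Ledoux, 2001).

We also use that $\arcsin c$ and $\sqrt{1-c^2}$ are Hölder continuous with exponent $1/2$ on $[-1,1]$.

## A. The Analytical Formula

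**Proof of Proposition 1.** Let $G_j=\mathbb 1((P_j\mathbf u)^\top\mathbf x>0)$ and $Z=\frac1K\sum_jG_jP_j$. Since $\mathbb E[G_iG_j]=\phi(a_{j-i})/2\pi$, we have $A=2\pi\,\mathbb E[Z^\top Z]\succeq0$. Since $0\le\phi\le\pi$, we have $\|A\|\le\pi$. Then $\|A\mathbf v\|^2\le\pi\mathbf v^\top A\mathbf v$, which gives Eqn. 5.

Let $B=A+\bar aI$, so that $0\preceq\bar\eta B\preceq0.02I$. By Eqn. 2,

$$\mathbf u^\top B\mathbf u=2\pi\,\mathbb E[g(\mathbf x;\mathbf u)^2]\ge2\pi(\mathbb E\,g(\mathbf x;\mathbf u))^2=1.$$

Hence $\|(I-\bar\eta B)\mathbf u\|^2\le1-1.98\bar\eta\le(1-0.99\bar\eta)^2$, and Eqn. 6 follows from Eqn. 3. Finally $\|\mathbf f+\bar b\mathbf u\|\le\pi+1<0.99\cdot5$. ∎

**Proof of Proposition 2.** By Eqn. 2, unit vectors with inner product $c$ have ReLU correlation $\kappa(c)/2\pi$, where $\kappa(c)=\sqrt{1-c^2}+c\phi(c)$. Since $\kappa'=\phi$, we have $\kappa(c)=\sum_r\kappa_rc^r$ on $[-1,1]$. Here $\kappa_0=1$, $\kappa_1=\pi/2$, the even coefficients are positive and the remaining ones vanish. Therefore

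$$4\pi J=\sum_{r\ge0}\kappa_r\Big\|\frac1K\sum_j\big(\rho(P_j\mathbf u)^{\otimes r}-(P_j\mathbf w^*)^{\otimes r}\big)\Big\|^2 .$$

The terms $r=0,1$ give the first bound. For even $r$, put $c_t=\mathbf w^{*\top}S_t\mathbf w^*$. The squared norm equals

$$\sum_tp_t(\rho^2a_t^r+c_t^r-2\rho b_t^r)\ge\frac1K\Big(\rho^2+1-2\rho\sum_tb_t^r\Big),$$

because $p_t\le p_0=1/K$. Minimizing over $\rho$ gives the second bound. ∎

## B. Trapping Region Analysis

**Proof of Theorem 1.** Only three shifts of the teacher touch the end taps: $\mathbf w^*$ itself, $S_{l-1}\mathbf w^*=\alpha\mathbf e_l$ and $S_{1-l}\mathbf w^*=-\beta\mathbf e_1$. Put $u_1=(x+y)/\sqrt2$ and $u_l=(x-y)/\sqrt2$, so that $b_0=\alpha u_1-\beta u_l$. Then

$$\sqrt2f_x=(\alpha-\beta)(\pi+\arcsin b_0)+\beta\arcsin(\beta u_1)+\alpha\arcsin(\alpha u_l),$$

$$\sqrt2f_y=(\alpha+\beta)\arcsin b_0+\beta\arcsin(\beta u_1)-\alpha\arcsin(\alpha u_l).$$

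(1) Here $u_l=-u_1\ge0$. The last two terms of $\sqrt2f_x$ have a nonnegative sum, and the first is at least $(\alpha-\beta)\pi/2$.

(2) Here $u_1=u_l=x/\sqrt2$. Write $\arcsin c=\sum_{r\text{ odd}}\gamma_rc^r$, with $\gamma_r>0$ and $\gamma_3=1/6$. Then

$$\sqrt2f_y=\sum_{r\text{ odd}}\gamma_r\Big(\frac x{\sqrt2}\Big)^r\Big[(\alpha^2-\beta^2)(\alpha-\beta)^{r-1}-(\alpha^{r+1}-\beta^{r+1})\Big].$$

Every bracket is nonpositive, since $\alpha^{r+1}-\beta^{r+1}\ge(\alpha^2-\beta^2)\alpha^{r-1}$. The bracket for $r=3$ equals $-2\alpha\beta(\alpha^2-\beta^2)$.

(3) Since $\arcsin'\ge1$, we have $\partial_yf_y\ge\frac12[(\alpha+\beta)^2+\alpha^2+\beta^2]=1+\alpha\beta$. ∎

**Proof of Theorem 2.** Identify $\mathbf e_i$ with the monomial $X^i$, and let $Q=(1-X^K)/(1-X^2)$. Since $K$ is even,

$$\sum_tp_t(\pm X)^t=K^{-2}X^{2-K}Q^2\,\big(2\pm(X+X^{-1})\big).$$

The operators $M$ and $T$ multiply by these two expressions and then discard exponents outside the channel.

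Put $E=\frac1N\sum_{j=1}^NX^{jK}$ and

$$\mathbf z=K^2X^{K-2}(1-X^2)^2\Big(\frac{1-E}{1-X^K}\Big)^2 .$$

The last factor is a polynomial in $X^K$ whose coefficients depend only on $N$. So $\mathbf z$ has exponents in $[1,2NK]$ and norm $O(K^2)$. Also

$$K^{-2}X^{2-K}Q^2\,\mathbf z=(1-E)^2=1+G,\qquad\|G\|\le2\|E\|+\|E^2\|\le3/\sqrt N .$$

Discarding nonpositive exponents from $2\pm(X+X^{-1})$ leaves $\pm\mathbf e_1$. The contribution of $G$ has norm at most $12/\sqrt N=0.01$. ∎

## C. Convergence Analysis

### C.1. Small overlap case

**Lemma 1.** *Fix $\alpha,\beta$ and $C_0$. There are $\iota,\tau_*,x_*,y_*>0$ with the following property. Let $(x_n,y_n)$ be a finite or infinite sequence in the unit disc with*

$$x_{n+1}=x_n+h_n\big(f_x(x_n,y_n)+\lambda_nx_n+\varepsilon_n\big),$$

$$y_{n+1}=y_n+h_n\big(f_y(x_n,y_n)+\lambda'_ny_n+\varepsilon'_n\big).$$

*Assume $|\lambda_n|,|\lambda_n'|\le C_0$, $0<h_n\le\iota$ and $|\varepsilon_n|,|\varepsilon'_n|,|x_0|,|y_0|\le\iota$. Put $\tau_n=\sum_{i<n}h_i$, and let $n_*$ be the first index with $\tau_n\ge\tau_*$ (infinite if there is none). Then $|x_n|,|y_n|\le0.1$ for $n\le n_*$. If $n_*$ is finite, then $y_{n_*}\le-y_*$, and $(x_n,y_n)\in\Omega$ for all $n\ge n_*$.*

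*Proof.* Constants depend only on $\alpha,\beta,C_0$. Each step has length $O(h_n)$, so $|x_n|,|y_n|\le C(\tau_*+\iota)$ for $n\le n_*$.

**Entering $\Omega$.** We have $f_x(0,0)>0$. So for small $\tau_*$ and $\iota$, there is $c_0>0$ with $x_n\ge c_0\tau_n-\iota$ for $n\le n_*$. By Theorem 1(2) and smoothness,

$$f_y(x_n,0)\le-c\tau_n^3+C\iota,\qquad f_y(x_n,y_n)=f_y(x_n,0)+O(|y_n|).$$

Hence, with $|\lambda_n''|\le C$,

$$y_{n+1}\le(1+h_n\lambda''_n)y_n+h_n(-c\tau_n^3+C\iota).$$

For small $\tau_*$ and $\iota$, all partial products of the multipliers before $n_*$ lie in $[1/2,2]$. Summing gives $y_{n_*}\le-c'\tau_*^4+C\iota$. Fix $\tau_*$, put $y_*=c'\tau_*^4/2$, and decrease $\iota$.

**Staying in $\Omega$.** By Theorem 1(1) and uniform continuity, choose $0<x_*\le c_0\tau_*/2$ so that $f_x-C_0x$ has a positive lower bound on $\{0\le x\le2x_*,\ y\le0\}$. By Theorem 1(2), choose $y_\circ>0$ so that $f_y+C_0|y|$ has a negative upper bound on $\{x\ge x_*,\ -y_\circ\le y\le0\}$.

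For small $\iota$ we have $x_{n_*}\ge x_*$. Moreover $x$ increases in the first strip and $y$ decreases in the second. Each step is shorter than the width of either strip. Hence $\Omega$ is invariant. ∎

**The angular update.** Suppose that $q$ and $\rho$ are bounded and $K$ is large. Then $\bar b\ge1-2q/K\ge1/2$, so $h:=\Delta/K\le2/K$. Put $A^\infty=\sum_{|t|<q}\phi(a_t)S_t$. We have $K\mathbf f=\mathbf f^\infty+O(1/K)$ and $KA=A^\infty+O(1/K)$. By Eqn. 4, $\mathbf w^+\neq0$ and

$$\mathbf u^+=\mathbf u+h\big[(I-\mathbf u\mathbf u^\top)(\mathbf f^\infty-\rho A^\infty\mathbf u)+O(1/K)\big].\tag{8}$$

Moving the teacher by $\varepsilon$ changes $\mathbf f^\infty$ by $O(\sqrt\varepsilon)$. None of these constants depends on $m$.

**Proof of Theorem 3.** Here $q\le3$ and $\rho_n\le\max(R,5)$. The vectors $\mathbf e_1\pm\mathbf e_2$ are eigenvectors of $A^\infty$, with eigenvalues $\pi\pm\phi(a_1)$. So the $x$ and $y$ components of Eqn. 8 have the form of Lemma 1. The constant $C_0$ depends only on $R$, and the errors are $O(1/K+\sqrt c)$.

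Take $K_0$ large and $c$ small. The condition $|x_0|,|y_0|\le\iota$ fails with probability at most $4e^{-m\iota^2/2}$. When it holds, every iterate lies in $\Omega$ or has $|x|,|y|\le0.1$.

For the unperturbed teacher, $b_0=[(\alpha-\beta)x+(\alpha+\beta)y]/\sqrt2$. In $\Omega$ this gives

$$-1<-\frac{\alpha+\beta}{\sqrt2}\le b_0\le\frac{\alpha-\beta}{\sqrt2}<\frac1{\sqrt2}.$$

If $|x|,|y|\le0.1$, then $|b_0|<1/2$. For $t\ne0$ we have $|b_t|\le\alpha<1$.

Perturbing the teacher changes each $b_t$ by at most $c$. So for small $c$ we have $b_0\le1/\sqrt2$ and $\max_t|b_t|\le b_{\max}$ for a constant $b_{\max}<1$. At most five $b_t$ are nonzero. Apply Proposition 2 with an even $r$ such that $5b_{\max}^r\le1/2$, and decrease $c$. ∎

### C.2. Large overlap case

**Proof of Theorem 4.** We may assume $R\ge5$, so that $\rho_n\le R$. Constants depend only on $R$, and $K$ is large. Set

$$\delta=\frac1{100R},\qquad\epsilon=K^{-5},\qquad\iota=K^{-C_1},\qquad L=\lceil2K/\iota^2\rceil .$$

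We write $\tilde O(\iota)$ for a quantity bounded by $K^{C'}\iota$, with $C'$ independent of $C_1$. We choose $C_1$ so large that all such quantities below are at most $\epsilon^3$.

**The teacher.** For large $C$, some channel has at least $2L\ge 6NK$ taps. Take $\mathbf z$ from Theorem 2 and define

$$\boldsymbol\xi=L^{-1/2}\sum_{i=L+1}^{2L}(-1)^i\mathbf e_i,\qquad\mathbf w^*=\nu\boldsymbol\xi+\epsilon\mathbf z,\qquad\nu=\sqrt{1-\epsilon^2\|\mathbf z\|^2}.$$

For $|t|<K$ we have $\|S_t\boldsymbol\xi-(-1)^t\boldsymbol\xi\|\le\iota$ and $\boldsymbol\xi^\top S_t\mathbf z=0$. Also $\sum_t(-1)^tp_t=0$. Put $y=\boldsymbol\xi^\top\mathbf u$. Then for every unit $\mathbf u$,

$$b_t=(-1)^t\nu y+\epsilon\,\mathbf u^\top S_t\mathbf z+O(\iota),\qquad A\boldsymbol\xi=\hat a\boldsymbol\xi+O(\iota),\qquad\mathbf f=F\boldsymbol\xi+\mathbf f^z+O(\iota),\tag{9}$$

where

$$\hat a=\sum_t(-1)^tp_t\arcsin a_t,\qquad F=\nu\sum_tp_t\arcsin\big((-1)^tb_t\big),\qquad\mathbf f^z=\epsilon\sum_tp_t\phi(b_t)S_t\mathbf z .$$

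Since $\epsilon\|\mathbf z\|=O(K^{-3})$, Hölder continuity gives

$$\mathbf f=\arcsin(y)\,\boldsymbol\xi+O(1/K),\qquad\bar b=\sqrt{1-y^2}+O(1/K).\tag{10}$$

**The initialization.** Assume that:

- $|\mathbf u^{0\top}S_t\mathbf u^0|\le1/K$ for $0<|t|<K$;
- the projection of $\mathbf u^0$ on the first $2L$ taps has norm at most $\iota$.

The quadratic forms in the first condition have mean zero. So the conditions fail with probability at most $O(K)e^{-cm/K^2}+4Le^{-m\iota^2/4L}$. For large $C$ and $m\ge K^C$, this is at most $4\exp(-m/K^C)$.

**Step 1: decomposition of the iterates.** Put $\tau_n=\sum_{i<n}\Delta_i$. Let $n_*$ be the first index with $|y_n|\ge\delta$ or $\tau_n>100\log K$ (infinite if there is none). Steps 1–3 concern $n<n_*$.

For these $n$ we have $\Delta_n\le1.01$, and $U_n=I-\Delta_n\rho_nA_n$ is a contraction with $\|U_n-I\|\le0.02$. By Eqn. 4, $\mathbf u^n=\mathbf v^n/\|\mathbf v^n\|$, where

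$$\mathbf v^0=\mathbf u^0,\qquad\mathbf v^{n+1}=U_n\mathbf v^n+\Delta_n\|\mathbf v^n\|\mathbf f_n .$$

One step changes $\mathbf v^n$ by at most $0.1\|\mathbf v^n\|$, so these vectors are nonzero. By Eqn. 9, $Y_n=\boldsymbol\xi^\top\mathbf v^n$ satisfies

$$Y_{n+1}=(1-\Delta_n\rho_n\hat a_n)Y_n+\Delta_n\|\mathbf v^n\|\big(F_n+O(\iota)\big).\tag{11}$$

Write $\mathbf v^n=\mathbf r^n+\boldsymbol\psi^n+Y_n\boldsymbol\xi+\mathcal E^n$, where

$$\mathbf r^0=\mathbf u^0,\quad\mathbf r^{n+1}=U_n\mathbf r^n,\qquad\boldsymbol\psi^0=0,\quad\boldsymbol\psi^{n+1}=U_n\boldsymbol\psi^n+\Delta_n\|\mathbf v^n\|\mathbf f^z_n .$$

Then $\|\mathcal E^0\|\le\iota$ and $\mathcal E^{n+1}=U_n\mathcal E^n+O(\Delta_n\iota\|\mathbf v^n\|)$.

By Eqn. 5, whatever the current iterate is,

$$\|A_n\mathbf u^0\|\le\pi\sqrt{2/K},\qquad\|A_n\mathbf e_1\|\le\pi/\sqrt K.\tag{12}$$

Since $\mathbf r^{n+1}-\mathbf u^0=U_n(\mathbf r^n-\mathbf u^0)-\Delta_n\rho_nA_n\mathbf u^0$, we get $\|\mathbf r^n-\mathbf u^0\|=O(\log K/\sqrt K)$.

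We claim that $\|\mathbf v^n-\mathbf u^0\|\le2\delta$. If this holds before time $n$, then $\|\boldsymbol\psi^n\|=O(K^{-3}\log K)$ and $\mathcal E^n=\tilde O(\iota)$. So $\|\mathbf v^n-\mathbf u^0\|\le O(\log K/\sqrt K)+\delta\|\mathbf v^n\|$, and the claim follows by induction.

Consequently $\|\mathbf u^n-\mathbf u^0\|\le4\delta$, and

$$\rho_n|\hat a_n|\le R\cdot\frac\pi2\Big(\frac2K+8\delta\Big)\le0.13 .$$

**Step 2: the filter near its first tap.** Define the seminorm $\|\mathbf v\|_*^2=\sum_ie^{-2i/K}(\mathbf e_i^\top\mathbf v)^2$. For $|t|<K$ we have $\|S_t\mathbf v\|_*\le e\|\mathbf v\|_*$. Therefore

$$\|\mathbf r^n\|_*\le\exp(e\pi R\tau_n)\,(\iota+e^{-2L/K})=\tilde O(\iota).$$

So on the first $3NK$ taps, $\mathbf v^n=\boldsymbol\psi^n+\tilde O(\iota)$.

Next, Eqn. 9 gives

$$\mathbf f^z=\epsilon\Big[\frac\pi2M\mathbf z+\arcsin(\nu y)\,T\mathbf z+O\big(\epsilon\|\mathbf z\|^2+\iota\|\mathbf z\|\big)\Big],$$

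and the error inside the bracket is $O(1/K)$. By Theorem 2, $\|\mathbf v^n\|\mathbf f_n^z$ is within $0.03\cdot\frac\pi2\epsilon$ of $\frac\pi2\epsilon\,\mathbf e_1$. Subtract $\frac\pi2\epsilon\tau_n\mathbf e_1$ from $\boldsymbol\psi^n$ in its recursion, and use Eqn. 12 and $\|U_n\|\le1$. This yields

$$\Big\|\boldsymbol\psi^n-\frac\pi2\epsilon\tau_n\mathbf e_1\Big\|\le\frac\pi2\epsilon\tau_n\Big(0.03+\frac{\pi R\tau_n}{\sqrt K}\Big)\le0.04\cdot\frac\pi2\epsilon\tau_n .$$

Using Theorem 2 again, up to additive errors $\tilde O(\iota)$,

$$-1.7\epsilon\tau_n\le\mathbf v^{n\top}T\mathbf z\le-1.4\epsilon\tau_n,\qquad|\epsilon\,\mathbf u^{n\top}S_t\mathbf z|=O(\epsilon^2K^2\tau_n).$$

**Step 3: growth in the wrong direction.** Expanding each arcsine in $F$ around $\nu y$ gives

$$F_n=\nu\arcsin(\nu y_n)+\frac{\nu\epsilon\,\mathbf u^{n\top}T\mathbf z}{\sqrt{1-\nu^2y_n^2}}+O(\epsilon^4K^4\tau_n^2)+\tilde O(\iota).$$

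The third term is $o(\epsilon^2\tau_n)$. So Eqn. 11 becomes

$$Y_{n+1}=(1+\Delta_n\lambda_n)Y_n-\Delta_n\mu_n\epsilon^2\tau_n+\Delta_n\tilde O(\iota),\qquad\lambda_n\in[0.8,1.2],\quad\mu_n\in[1,2].$$

Errors are amplified by at most a fixed power of $K$. Hence for $n\le n_*$ we have $Y_n=-\epsilon^2Z_n+\tilde O(\iota)$, where

$$Z_0=0,\qquad Z_{n+1}=(1+\Delta_n\lambda_n)Z_n+\Delta_n\mu_n\tau_n .$$

Since $\Delta_n\le1.01$, we have $0\le Z_n=O(e^{2\tau_n})$, and $Z_n\ge ce^{\tau_n/2}$ once $\tau_n\ge4$.

In particular $y_n\le2\epsilon^3$ for $n\le n_*$. Suppose that $n_*$ is finite. If $\tau_{n_*}>100\log K$, the lower bound on $Z$ would give $|Y_{n_*-1}|>2$, which is impossible. So $y_{n_*}\le-\delta$. The upper bound on $Z$ then gives $\tau_{n_*}\ge\log K$.

**Step 4: the norm.** Put $\varphi=\arcsin|y|$. Then

$$\big\|\arcsin(y)\boldsymbol\xi+\sqrt{1-y^2}\,\mathbf u\big\|^2=\varphi^2+\varphi\sin2\varphi+\cos^2\varphi\le\pi^2/4,$$

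because the middle expression has derivative $2\varphi(1+\cos2\varphi)\ge0$. By Eqns. 6 and 10, every step satisfies $\rho^+\le\rho+\bar\eta(1.575-0.99\rho)$.

So $\{\rho\le1.6\}$ is invariant. While $\rho>1.6$ we have $\Delta\le\bar\eta$, and $\rho$ falls by at least $0.009\Delta$ per step. For $\log K>112R$, it follows that $\rho_n\le1.6$ for all $n\ge n_*$.

**Step 5: the invariant cone.** Suppose $y\le-\delta$ and $\rho\le1.6$. Since $\sqrt{1-a^2}+|\arcsin a|\le\pi/2$, we have $\bar a+\hat a\le\pi/2$. Eqns. 3, 6, 9 and 10 give

$$-\boldsymbol\xi^\top\mathbf w^+\ge\rho\delta\Big(1-\frac\pi2\bar\eta\Big)+\bar\eta(\varphi+\delta\cos\varphi)-O(\bar\eta/K),$$

$$\rho^+\le\rho(1-0.99\bar\eta)+\bar\eta(\varphi+\cos\varphi)+O(\bar\eta/K).$$

As $\varphi\ge\delta$,

$$-\boldsymbol\xi^\top\mathbf w^+-\delta\rho^+\ge\bar\eta\Big[\delta(1-\delta-1.6\cdot0.581)-O(1/K)\Big]>0 .$$

So $\mathbf w^+\ne0$ and $y^+\le-\delta$. Therefore $y_n\le2\epsilon^3$ for all $n$, and $b_0\le1/K$ by Eqn. 9.

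**Step 6: the loss.** Let $\boldsymbol\zeta=\mathbf w^n-\mathbf w^*$ and $\boldsymbol\omega=\sum_jP_j\boldsymbol\zeta$. By Proposition 2, $\|\boldsymbol\omega\|^2=K^2\boldsymbol\zeta^\top M\boldsymbol\zeta\le8K^2J$.

Along our channel, $\zeta_i=\zeta_{i-K}+\omega_i-\omega_{i-1}$, with zeros at nonpositive indices. So $|\zeta_i|\le2i\|\boldsymbol\omega\|$. The teacher is supported on the first $2L$ taps, hence

$$\frac12\le1-\rho_nb_0=-\mathbf w^{*\top}\boldsymbol\zeta\le4L\sqrt{2L}\,\|\boldsymbol\omega\| .$$

Since $L$ is bounded by a fixed power of $K$, this gives $J\ge K^{-C}$. ∎

### C.3. Arbitrary overlap

Fix $q\ge3$ and a channel with $q$ taps. Now let $\boldsymbol\xi=(\mathbf e_1-\mathbf e_q)/\sqrt2$, so that again $y=\boldsymbol\xi^\top\mathbf u$. Put $\theta=\sqrt{1-y^2}$. Constants depend only on $q$.

**Lemma 2.** *For the teacher $\boldsymbol\xi$, let*

$$D_1=\boldsymbol\xi^\top(I-\mathbf u\mathbf u^\top)\mathbf f^\infty,\qquad D_2=-\boldsymbol\xi^\top(I-\mathbf u\mathbf u^\top)A^\infty\mathbf u .$$

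*There is $\theta_0\in(0,1/2)$ such that, for $y\le0$:*

1. $\mathbf u^\top\mathbf f^\infty\le1.13$ *if* $y\ge-0.1$;
2. $D_1\le0.38\,y\,\theta^2$;
3. $D_1+\rho D_2\le-0.1\,\theta^2$ *if* $\theta\le\theta_0$ *and* $0\le\rho\le1.1$.

*Proof.* The matrix $\sum_{|t|<q}S_t$ is the all-ones matrix on each channel. It is positive semidefinite and annihilates $\boldsymbol\xi$. With $c_t=\boldsymbol\xi^\top S_t\boldsymbol\xi$, it follows that $\sum_ta_t\ge0$, that $\mathbf u^\top\mathbf f^\infty=\sum_tb_t\arcsin b_t$, and that

$$D_1=\sum_t(c_t-yb_t)\arcsin b_t,\qquad D_2=\frac\pi2y\sum_ta_t-\sum_t\Big(\frac{b_t+b_{-t}}2-ya_t\Big)\arcsin a_t .$$

Both $D_1$ and $D_2$ are odd in $\mathbf u$. So we assume $y\ge0$ and prove the mirrored statements.

Let $\mathbf u_{\rm in}$ be the part of $\mathbf u$ on the interior taps of the channel, and $\mathbf u_{\rm out}$ the part on other channels. Then $\theta^2=x^2+\|\mathbf u_{\rm in}\|^2+\|\mathbf u_{\rm out}\|^2$. The correlations are as follows.

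- At lag $0$: $b_0=y$ and $c_0=1$.
- At lags $\pm(q-1)$: $b_t=(-y\pm x)/2$ and $c_t=-1/2$.
- At the other lags: $c_t=0$, and $b_t$ runs through $\pm u_i/\sqrt2$ over the interior taps $i$.

For $|b|\le1/\sqrt2$ we have $b\arcsin b\le1.12\,b^2$ and $1\le\arcsin'b\le\sqrt2$.

(1) This follows from $\sum_tb_t^2\le1+y^2/2\le1.005$.

(2) Let $F_\pm=\frac12\big[\arcsin\frac{y+x}2\pm\arcsin\frac{y-x}2\big]$. Then $F_+\ge y/2$ and $xF_-\le0.71x^2$. The lags $\pm(q-1)$ contribute $\theta^2F_+-yxF_-$ to $D_1$. Hence

$$D_1\ge\theta^2\Big(\arcsin y+\frac y2\Big)-y\big(0.71x^2+1.12\|\mathbf u_{\rm in}\|^2\big)\ge0.38\,y\theta^2.\tag{13}$$

(3) Put $\boldsymbol\zeta=\mathbf u-y\boldsymbol\xi$, $\mu_t=\frac12\boldsymbol\zeta^\top(S_t+S_{-t})\boldsymbol\xi=O(\theta)$ and $\chi_t=\boldsymbol\zeta^\top S_t\boldsymbol\zeta=O(\theta^2)$. Then

$$a_t=y^2c_t+2y\mu_t+\chi_t,\qquad\frac{b_t+b_{-t}}2-ya_t=y\theta^2c_t+(1-2y^2)\mu_t-y\chi_t .$$

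The first term of $D_2$ is nonnegative. In the remaining sum, lag $0$ contributes nothing. Each lag with $0<|t|<q-1$ contributes $2\mu_t^2+O(\theta^3)$.

At $t=\pm(q-1)$ we have $(S_t+S_{-t})\boldsymbol\xi=-\boldsymbol\xi$. So $\mu_t=0$ and $a_t=-1/2+O(\theta^2)$. Also $\chi_t\le\frac12(x^2+\|\mathbf u_{\rm out}\|^2)$. Therefore

$$D_2\ge-\frac\pi6\big(\theta^2+x^2+\|\mathbf u_{\rm out}\|^2\big)-O(\theta^3).$$

We have $\rho\pi/6\le0.576$ and $\arcsin y=\pi/2-O(\theta)$. With the first inequality of Eqn. 13,

$$D_1+\rho D_2\ge\Big(\frac\pi2+\frac12-0.576-\max(0.71+0.576,\ 1.12)\Big)\theta^2-O(\theta^3).$$

The coefficient exceeds $0.2$, so (3) holds for small $\theta_0$. ∎

**Proof of Theorem 5.** Choose $\alpha>\beta$ so close that $\alpha\beta\ge0.4$ and $\|\mathbf w^*-\boldsymbol\xi\|\le0.1$. Require also that replacing $\boldsymbol\xi$ by $\mathbf w^*$ changes $\mathbf f^\infty$ by at most $\theta_0^2/1000$.

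We have $\|\mathbf f+\bar b\mathbf u\|\le1+O(1/K)$. So for large $K$ and $\rho_0\le1$, Eqn. 6 gives $\rho_n\le1.1$ for all $n$.

While $\rho_n\le\rho_\circ$, the $x$ and $y$ components of Eqn. 8 have the form of Lemma 1, with errors $O(\rho_\circ+1/K)$. Take $\rho_\circ$ small and $K_0$ large. Assume $|x_0|,|y_0|\le\iota$, which fails with probability at most $4e^{-m\iota^2/2}$. Let $\tau_n=\sum_{i<n}h_i$. As long as $\rho_n\le\rho_\circ$, the iterates pass through three stages.

- Until time $\tau_*$, we have $|y|\le0.1$. At that time $y\le-y_*$, and from then on $x\ge x_*$.
- While $-0.1\le y\le-y_*$, Theorem 1(2,3) and Lemma 2(1) give $f_y-y\,\mathbf u^\top\mathbf f^\infty\le(1.4-1.2)y\le-0.2y_*$.
- While $y\le-0.1$ and $\theta\ge\theta_0/2$, Lemma 2(2) bounds the same quantity by $-0.008\,\theta_0^2$.

In the last two stages, Eqn. 8 shows that $y$ decreases at a speed bounded below, provided $\rho_\circ$ and $1/K_0$ are small. So the iterates reach $\{y<0,\ \theta\le\theta_0/2\}$ before $\tau_n$ exceeds a constant $\bar\tau$.

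We check that $\rho_n\le\rho_\circ$ until then. By Eqn. 6, $\rho^+\le\rho+2\bar\eta$. Also $\bar\eta=Kh\Gamma\le Kh(\rho+\rho_*)$. Hence $\rho_n+\rho_*\le2\rho_*e^{2K\tau_n}$, and it suffices to take $\rho_*=\frac12\rho_\circ e^{-2K(\bar\tau+1)}$.

From then on, only $\rho\le1.1$ is needed. By Lemma 2(3), $y$ decreases whenever $y<0$ and $\theta_0/2\le\theta\le\theta_0$. Each step moves $\mathbf u$ by $O(1/K)$. So the cap $\{y<0,\ \theta\le\theta_0\}$ is invariant. Thus $y_n\le0.1$ and $b_0\le0.2$ at all times, which gives the angle bound.

For the loss, suppose that $KJ\to0$ along a sequence of instances and points with $K\ge K_0$ and $b_0\le0.2$. Since $|b_t|\le\alpha<1$ for $t\neq0$, Proposition 2 gives $\liminf b_0^r\ge1-2q\alpha^r$ for every even $r$. Hence $b_0\to-1$. Proposition 2 also gives $\rho\to1$, so $\|\mathbf w+\mathbf w^*\|\to0$.

Now $\|KM\|\le2q$ and $K\mathbf w^{*\top}M\mathbf w^*\ge(\alpha-\beta)^2$. The first bound of Proposition 2 therefore yields $\liminf KJ\ge(\alpha-\beta)^2/2$, a contradiction. ∎

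**Proof of Theorem 6.** Apply Theorem 4 with $R=5$ and one fixed admissible $K$. This covers $m/s\ge q_0$ for an absolute integer $q_0$. Theorem 3 with $(\alpha,\beta)=(2,1)/\sqrt5$ covers $1<m/s<3$. Theorem 5 covers each of the finitely many values $3\le\lceil m/s\rceil\le q_0$. Fix $K=K_0$ in each of these cases, and take the worst of the finitely many constants. ∎
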